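# Closing the Imagination Gap: Sharp Transfer Bounds for Orthotopic Splits

Claude

*Autonomous unpublished manuscript*

## Abstract

A representation that is nearly additive on seen combinations of attributes need not be nearly additive on unseen ones. The transfer theorem of the LATTICE paper bounds the test defect by $2\bar\jmath-1$ times the training defect plus an *imagination gap*, where $\bar\jmath$ is the mean number of hard values in a test combination. The gap is measured on the test set. We remove it when the hard values are drawn at random and the encoder is selected from a class of bounded capacity. The coefficient then drops to essentially $\bar\jmath$, and the gap is replaced by $O((t/n)^2)$, where $t$ is the capacity and $n$ is the number of easy and of hard values per attribute. If training combinations may contain $c$ hard values, the remainder is $O((t/n)^{c+1})$. The coefficient and the exponent are both optimal. With neither assumption, we show that $2\bar\jmath-1$ is attained, which answers a question left open in that paper. We also reduce its bound in terms of the imagination loss from order $\bar\jmath M^2$ to the optimal order $M+\bar\jmath\sqrt M$ for $M$ attributes.

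## 1 Introduction

A model generalizes compositionally if it handles attribute values that it has seen separately but never together. Orthotopic splits (Camposampiero et al., 2025) test this by declaring some values *hard* and withholding every combination with more than $c$ of them. The LATTICE paper (Anonymous, 2027) trains an encoder to complete parallelograms on the seen combinations, which pushes it toward a sum of per-attribute terms. For $c=1$, its main theorem states that

$$\varepsilon_{\rm test}(\varphi)\le \mathrm{gap}(\varphi)+(2\bar\jmath-1)\,\varepsilon_{\rm train}(\varphi).\tag{1}$$

Can training data alone certify a small test defect? Inequality (1) does not, because the gap involves the unseen combinations. The same paper shows that even a class of two encoders can have an arbitrarily large gap, and it bounds the gap only under an invariance assumption that extends to the test set.

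That counterexample is built after the split is known. We fix the class first and then draw the hard values at random, allowing the learner to select its encoder afterwards. Training and test sets remain disjoint. But an error that is invisible in training must now involve $c+1$ hard values at once, and a small class cannot anticipate many of them. Our contributions are as follows:

- We prove a transfer bound **with no test-set term**, for every $c\ge1$ (Theorem 1). For $c=1$ it lowers the coefficient in (1) and also bounds the gap itself. The number of attributes enters its remainder only through a logarithm.
- We prove the corresponding bound for any bounded loss, including exact-match error (Theorem 2).
- We show that the new coefficient and rate are optimal (Theorem 3), and that (1) is tight if no assumption is added (Proposition 4).
- For **every** $c=1$ split and encoder, we improve the bound in terms of the imagination loss to its optimal order (Theorem 5).

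## 2 Problem Setup

### 2.1 Orthotopic Splits

**Notation.** Let $Y=Y_1\times\dots\times Y_M$, where each $Y_m$ is finite with at least two elements. Put $V:=\sum_m|Y_m|$ and let $\mu$ be uniform on $Y$. We write $\pi(f)$ for the mean of $f$ under $\pi$, and $y[m\to v]$ for $y$ with coordinate $m$ set to $v$. A *representation* $\varphi$ maps $Y$ to a Euclidean space of any dimension, and $\mathcal A$ is the space of additive maps $y\mapsto\sum_m\alpha_m(y_m)$.

A *split* partitions each $Y_m$ into easy values $E_m\neq\emptyset$ and hard values $H_m$. Let $T(y):=\{m:y_m\in H_m\}$ and $j(y):=|T(y)|$. The *stratum* $S_T:=\{y:T(y)=T\}$ is a product set, and $\pi_T$ is its uniform measure. Empty strata are always omitted. At level $c\geq1$, training uses the strata with $|T|\le c$. The test set is $U:=\{y:j(y)>c\}$, and we assume $u:=\mu(U)>0$. With $\mathbb E_U$ the uniform mean over $U$, define

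$$\varepsilon_{\rm train}(\varphi):=\inf_{h\in\mathcal A}\max_{|T|\le c}\pi_T\|\varphi-h\|,\qquad \varepsilon_{\rm test}(\varphi):=\inf_{h\in\mathcal A}\mathbb E_U\|\varphi-h\|,\qquad K_c:=\mathbb E_U\binom{j(y)}{c}.$$

For $c=1$ these are the defects in (1), and $K_1=\bar\jmath$. Always $K_c\ge2$.

**Random splits.** In a *random split of width $n$*, the sets $H_m$ are independent uniform subsets of prescribed sizes. Each attribute has either no hard values, or at least $n$ easy and $n$ hard values. The numbers $u$ and $K_c$ depend only on the sizes.

### 2.2 The LATTICE Bound

Let $c=1$. For $y\in U$, obtain an anchor $o$ by replacing each hard coordinate of $y$ with an independent uniform easy value. The imagined representation and the gap are

$$\Lambda\varphi(y):=\mathbb E_o\Big[\varphi(o)+\sum_{m\in T(y)}\big(\varphi(o[m\to y_m])-\varphi(o)\big)\Big],\qquad \mathrm{gap}(\varphi):=\mathbb E_U\|\varphi-\Lambda\varphi\|.$$

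The operator $\Lambda$ is linear and fixes additive maps. Theorem 2 of Anonymous (2027) gives (1) together with the converse estimate

$$\mathrm{gap}(\varphi)\le\mathbb E_U\|\varphi-h\|+(2\bar\jmath-1)\max_{|T|\le1}\pi_T\|\varphi-h\|\qquad(h\in\mathcal A).\tag{2}$$

For $p\ne q$, the *square defect* of a cell is

$$\mathsf{sq}\,\varphi:=\varphi(x)-\varphi(x[p\to v])-\varphi(x[q\to v'])+\varphi(x[p\to v][q\to v']).$$

If $\|\mathsf{sq}\,\varphi\|\le\epsilon$ on every training cell, Corollary 2 of that paper gives

$$\varepsilon_{\rm test}(\varphi)\le\mathrm{gap}(\varphi)+(2\bar\jmath-1)\tbinom M2\,\epsilon.\tag{3}$$

## 3 Theoretical Analysis

### 3.1 Transfer Without the Imagination Gap

**Theorem 1** (*Gap-free transfer*). There is an absolute constant $C$ with the following property. Let $\mathcal F$ be a fixed finite class of representations, each within uniform distance $B$ of $\mathcal A$. Let $c\ge1$ and $\gamma,\delta\in(0,1]$, and put

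$$t:=\log\frac{2V^{2c}|\mathcal F|}{\delta},\qquad\lambda:=\frac{Cc}{(\gamma u)^4}\cdot\frac tn .$$

With probability at least $1-\delta$ over a random split of width $n$, every $\varphi\in\mathcal F$ satisfies

$$\varepsilon_{\rm test}(\varphi)\le(1+\gamma)\,K_c\,\varepsilon_{\rm train}(\varphi)+B\lambda^{c+1}.\tag{4}$$

If $c=1$ and $\lambda\le1$, then on the same event

$$\mathrm{gap}(\varphi)\le(1+\gamma)(3\bar\jmath-1)\,\varepsilon_{\rm train}(\varphi)+B\lambda^2.\tag{5}$$

Proof in Appendix B.4.

The hypothesis on $B$ holds, for example, if $\|\varphi\|\le B$. Since $\bar\jmath\ge2$, the coefficient $(1+\gamma)\bar\jmath$ is below $2\bar\jmath-1$ whenever $\gamma<1/2$. Both defects are 1-Lipschitz in the uniform norm. So (4) also holds for an infinite class, with $|\mathcal F|$ replaced by the size of a uniform $\zeta$-net and an extra term $(1+2K_c)\zeta$.

The main step is a statement about a single loss function.

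**Theorem 2** (*Transfer of bounded losses*). Fix $\ell:Y\to[0,1]$, $t\ge1$ and $\beta\in(0,1)$. Suppose that $\theta:=\beta^2n/(1400(c+1)t)\ge e^2$. With probability at least $1-V^{2c}e^{-t}$ over a random split of width $n$,

$$\mathbb E_U\ell\le\frac{K_c+\beta/u}{1-\beta}\,\max_{|T|\le c}\pi_T(\ell)+\frac{\theta^{-(c+1)}}u .$$

Proof in Appendix B.3.

A union bound makes this a guarantee on exact-match error for any finite class of classifiers. Theorem 1 needs a further argument. The additive map in $\varepsilon_{\rm train}$ depends on the split, and $\mathcal A$ has dimension greater than $n$, so a union bound over $\mathcal A$ would be vacuous. We show instead that a single additive map, chosen before the split, is nearly optimal on every training stratum.

### 3.2 Optimality

**Theorem 3** (*Both terms are needed*). Fix $c\geq 1$ and $M\ge c+3$. Let attributes 1 and 2 take the values $\pm1$, both easy. Let each other attribute have $2n$ values, a random half of them hard. Take integers $D=D(n)\le2n$ with $D/\log n\to\infty$, and put $\alpha:=D/(2n)$. There are two fixed classes of scalar representations, bounded by $2^M$ and of size at most $2^{MD}$, such that with probability tending to one as $n\to\infty$:

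1. some member of the first has $\varepsilon_{\rm train}\le(1+o(1))\alpha^c$ and $\varepsilon_{\rm test}=(1+o(1))K_c\,\alpha^c$;
2. some member of the second has $\varepsilon_{\rm train}=0$ and $\varepsilon_{\rm test}\ge(1-o(1))\alpha^{c+1}$.

For fixed $\delta$ these classes have $t/n=O(\alpha)$. Part 1 with $D=\lceil\sqrt n\rceil$ therefore rules out any coefficient below $K_c$ in (4). Part 2 rules out any remainder $o((t/n)^{c+1})$, and with $D=2n$ it shows that a restriction on capacity is necessary.

Remark 4 of Anonymous (2027) leaves open whether (1) is tight. It is, so its coefficient cannot be lowered in general without an added assumption.

**Proposition 4** (*Worst-case tightness*). Let $c=1$. On every split in which two attributes take the values $\pm1$, both easy, some $\varphi$ has zero gap, $\varepsilon_{\rm train}=1$ and $\varepsilon_{\rm test}=2\bar\jmath-1$.

Both proofs are in Appendix B.5.

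### 3.3 Transfer from the Imagination Loss on Every Split

Inequality (3), in contrast, can be improved with no added assumption. Let $c=1$ and sample a training cell as follows. Draw $x\sim\pi_\emptyset$ and toss a fair coin.

- On heads, draw $p$ uniformly and $v$ uniformly from $E_p$.
- On tails, draw $p$ with probability $\mathbb P_U[p\in T(y)]/\bar\jmath$ and $v$ uniformly from $H_p$.

Then draw $q\ne p$ uniformly and $v'$ uniformly from $E_q$. Let $\mathcal L:=\mathbb E\|\mathsf{sq}\,\varphi\|^2$ be the imagination loss under this sampler.

**Theorem 5** (*Optimal dependence on the loss*). For every $c=1$ split and every $\varphi$,

$$\varepsilon_{\rm test}(\varphi)\le\mathrm{gap}(\varphi)+\sqrt{(M-1)\big(M/4+\bar\jmath^{\,2}\big)\,\mathcal L}.\tag{6}$$

Conversely, there are absolute constants $\kappa>0$ and $M_0$ with the following property. If $M\ge M_0$, $|E_m|=2$ and $|H_m|\in\{0,2\}$ for all $m$, then some $\varphi$ has zero gap, defect at most 1 on every training cell, and $\varepsilon_{\rm test}\ge\kappa(M+\bar\jmath\sqrt M)$.

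Proof in Appendix B.6.

Since $\mathcal L\le\epsilon^2$, (6) strengthens (3), and the lower bound shows that no sampler gives a better order. When $\bar\jmath$ is proportional to $M$, the coefficient falls from order $M^3$ to order $M^{3/2}$. For $M=6$ and $\bar\jmath=3$ it falls from $75$ to less than $7.3$.

## 4 Related Work

**Extrapolation from additive structure.** The closest result is (1), from which we take the defects and the operator $\Lambda$. Additive decoders (Lachapelle et al., 2023) and additive energies (Mahajan et al., 2025) extrapolate under structural assumptions that cover the unseen combinations. Dong & Ma (2023) allow misspecification, but measure it on both training and test distributions. Uselis et al. (2026) derive additivity as a necessary condition for their notion of compositional generalization. Theorem 1 assumes only boundedness on the test set.

**Learning from random grids.** A mean over the all-easy stratum is a multi-sample U-statistic. The classical argument of Hoeffding (1963) bounds the mean loss on $Y$ by a multiple of it plus $O(t/n)$. High-arity PAC learning (Coregliano & Malliaris, 2024) characterizes learnability from such grids, which correspond to $c=0$. Theorem 2 shows that each further level contributes a full extra power of $t/n$. We know of no earlier bound of this form.

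**Spread functions.** Lemma 9 is a weighted version of the spread approximation of Kupavskii & Zakharov (2022), which is close to the density-restoring partition of Göös et al. (2017). The spread lemma (Alweiss et al., 2021) finds one member of a spread family inside a random set, at a cost logarithmic in the size of the members. Carenini (2026) removes the dependence on size under a stronger, ranked condition. The level-$d$ inequality of Keller et al. (2023, Theorem 1.5) is dimension-free but quadratic in the spread parameter. The exponent $c+1$ requires linear dependence, which Lemma 7 provides for bounded spread functions.

## 5 Conclusions

On a worst-case split, the LATTICE inequality is tight, although its consequence for the training loss improves polynomially in $M$. On a random split, capacity controls the imagination gap. The training defect is then amplified by essentially $K_c$, and the error that training cannot detect has order $(t/n)^{c+1}$.

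## References

R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 2021.

Anonymous. LATTICE: Latent imagination for compositional embeddings. Submitted to *ICLR*, 2027.

G. Camposampiero, P. Barbiero, M. Hersche, R. Wattenhofer, and A. Rahimi. Scalable evaluation and neural models for compositional generalization. *NeurIPS*, 2025.

G. Carenini. Ranked spreadness and sample-based testing. ECCC Report TR26-161, 2026.

L. N. Coregliano and M. Malliaris. High-arity PAC learning via exchangeability. arXiv:2402.14294, 2024.

K. Dong and T. Ma. First steps toward understanding the extrapolation of nonlinear models to unseen domains. *ICLR*, 2023.

B. Efron and C. Stein. The jackknife estimate of variance. *Annals of Statistics*, 1981.

M. Göös, T. Pitassi, and T. Watson. Query-to-communication lifting for BPP. *FOCS*, 2017.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

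N. Keller, N. Lifshitz, and O. Marcus. Sharp hypercontractivity for global functions. arXiv:2307.01356, 2023.

A. Kupavskii and D. Zakharov. Spread approximations for forbidden intersections problems. arXiv:2203.13379, 2022.

S. Lachapelle, D. Mahajan, I. Mitliagkas, and S. Lacoste-Julien. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

D. Mahajan, M. Pezeshki, C. Arnal, I. Mitliagkas, K. Ahuja, and P. Vincent. Compositional risk minimization. *ICML*, 2025.

A. Uselis, A. Dittadi, and S. J. Oh. Compositional generalization requires linear, orthogonal representations in vision embedding models. *ICML*, 2026.

## A Limitations

Theorem 1 adds hypotheses to (1): the split is random, and the class is bounded and fixed in advance. It is informative only when $n$ is large compared with $t$. It therefore gives no numerical guarantee for large networks on the current benchmarks, whose splits are fixed and have few values. We do not claim that its dependence on $\gamma$, $u$ and $\log V$, or the factor $c$ in $\lambda$, is optimal. Theorem 5 has none of these restrictions, but it retains the gap.

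## B Theoretical Results and Proofs

### B.1 Preliminaries

A *random box of width $n$* is a product of independent sets $X_m\subseteq Y_m$. Each is either all of $Y_m$, or a uniform subset of prescribed size at least $n$, in which case we call $m$ *sampled*. Every stratum of a random split of width $n$ is such a box, and so is its projection onto any set of coordinates.

Let $\pi^{(r)}$ be the random product measure whose $m$-th factor is the empirical measure of $r$ independent uniform values if $m$ is sampled, and is uniform otherwise. The next lemma is the blocking argument of Hoeffding (1963).

**Lemma 6** (*Blocking*). Let $\pi$ be uniform on a random box of width $n\ge Nr$, and let $\pi_1,\dots,\pi_N$ be independent copies of $\pi^{(r)}$. For every convex function $\Psi$ of a probability measure on $Y$,
$$\mathbb E\Psi(\pi)\le\mathbb E\Psi\Big(\frac1N\sum_i\pi_i\Big).$$

*Proof.* For each sampled $m$, let $X_m$ be a uniform set of the prescribed size containing the at most $Nr$ values used by $\pi_1,\dots,\pi_N$. By symmetry $X_m$ is uniform. Given all the $X_m$, the coordinates are independent and each drawn value is uniform on its $X_m$. Hence $\mathbb E[\pi_i\mid X]=\pi$, and Jensen's inequality applies. □

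For a product measure $\pi$, write $F=\sum_IF^{\pi,I}$ for the orthogonal Hoeffding (ANOVA) decomposition, and put $F^J:=F^{\mu,J}$. Let $\tau_m=1/r$ for sampled $m$ and $\tau_m=0$ otherwise. In one coordinate,

$$\mathbb E[\pi^{(r)}(f)\pi^{(r)}(f')]=\mu(f)\mu(f')+\tau_m\mathrm{Cov}_\mu(f,f'),\qquad\mathbb E\,\mathrm{Cov}_{\pi^{(r)}}(f,f')=(1-\tau_m)\mathrm{Cov}_\mu(f,f').$$

Taking tensor products of these bilinear forms gives, for scalar or vector $F$,

$$\mathbb E\,\pi^{(r)}\big\|F^{\pi^{(r)},I}\big\|^2=\sum_{J\supseteq I}\ \prod_{m\in I}(1-\tau_m)\prod_{m\in J\setminus I}\tau_m\ \mu\|F^J\|^2.\tag{7}$$

In particular, $I=\emptyset$ gives

$$\mathbb E\|\pi^{(r)}(F)\|^2\le Q_r(F):=\sum_Jr^{-|J|}\mu\|F^J\|^2.\tag{8}$$

Conditional expectations given coordinates of $y$ are under $\mu$ unless stated otherwise.

### B.2 Spread Functions

Fix $\theta\ge e^2$ and an integer $b\ge1$. Call $g\ge0$ *$(\theta,b)$-spread* if

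$$\mathbb E[g\mid y_J]\le\theta^{\min(|J|,b)}\quad\text{for every set of coordinates }J,\text{ including }\emptyset.$$

These functions form a convex set that contains the constants in $[0,1]$.

**Lemma 7** (*Dimension-free second moment*). If $g$ is $(\theta,b)$-spread and $r\ge272\,b\theta$, then $Q_r(gw)\le2\mu(gw^2)$ for every real function $w$.

*Proof.* We induct on $M$. For $M=0$ the claim follows from $g\le1$.

Let $a_m:=\mathbb E[g\mid y_{\le m}]$ and write $\mathbb E[gw\mid y_{\le m}]=a_mw_m$, with $w_m=0$ where $a_m=0$. Then $(w_m)$ is a martingale under the finite measure $g\mu$. Put

$$d_m:=a_mw_m-a_{m-1}w_{m-1},\qquad G_m:=(1+a_m)+\theta(1+a_{m-1}).$$

**Step 1: reduction to increments.** The function $d_m$ is the sum of the components $(gw)^J$ with $\max J=m$. Hence

$$Q_r(gw)=\mu(gw)^2+\frac1r\sum_m\mathbb E_{y_m}Q_r\big(d_m(\cdot,y_m)\big),$$

where the inner $Q_r$ acts on the first $m-1$ coordinates.

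For fixed $y_m$, each of $1/\theta$, $a_m/\theta$, $1$ and $a_{m-1}$ is a $(\theta,b)$-spread function of these coordinates. For $a_m/\theta$ this uses $\min(|J|+1,b)-1\le\min(|J|,b)$. Their average $G_m/(4\theta)$ is therefore spread, and it is positive. Apply the inductive hypothesis to it, with $4\theta d_m/G_m$ in place of $w$. Since $\mu(gw)^2\le\mu(g)\mu(gw^2)\le\mu(gw^2)$,

$$Q_r(gw)\le\mu(gw^2)+\frac{8\theta}r\sum_m\mu\big(d_m^2/G_m\big).\tag{9}$$

**Step 2: an entropy bound.** Let $\chi(z):=z\log z-z+1$. The ratio
$$\frac{\chi(z)}{(z-1)^2}=\int_0^1\frac{1-s}{1+s(z-1)}\,ds$$
is decreasing in $z$. By convexity, $\chi(z)/(z-1)$ is increasing for $z>1$. Using the first fact for $z\le\theta$ and the second for $z\ge\theta$,

$$\frac{(z-1)^2}{z+\theta}\le\frac{\theta}{\chi(\theta)}\chi(z)\le\frac{2}{\log\theta}\chi(z)\qquad(z>0).$$

Put $\Delta_m:=(a_m-a_{m-1})^2/G_m$ and $\Phi(a):=(1+a)\log(1+a)$. For $z=(1+a_m)/(1+a_{m-1})$ we have $\Delta_m=(1+a_{m-1})(z-1)^2/(z+\theta)$ and $\mathbb E[z\mid y_{<m}]=1$. Therefore

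$$\mathbb E[\Delta_m\mid y_{<m}]\le\frac2{\log\theta}\,\mathbb E[\Phi(a_m)-\Phi(a_{m-1})\mid y_{<m}].$$

As $g\le\theta^b$, we have $\Phi(g)\le g\,(1+\log(1+\theta^b))\le2b\,g\log\theta$. Summing over $m>i$ and using $\Phi\ge0$ gives

$$\mathbb E\Big[\sum_{m>i}\Delta_m\ \Big|\ y_{\le i}\Big]\le4b\,a_i.\tag{10}$$

**Step 3: summing the increments.** Since $d_m=a_m(w_m-w_{m-1})+w_{m-1}(a_m-a_{m-1})$ and $G_m\ge a_m$,

$$d_m^2/G_m\le2a_m(w_m-w_{m-1})^2+2w_{m-1}^2\Delta_m .$$

Orthogonality of martingale increments under $g\mu$ gives $\sum_m\mu(a_m(w_m-w_{m-1})^2)\le\mu(gw^2)$.

For the other term we follow the standard proof of the Carleson embedding theorem. Let $W_i:=\max_{l\le i}w_l^2$ and $W_{-1}:=0$, so that $w_{m-1}^2\le\sum_{i<m}(W_i-W_{i-1})$. By (10) and Doob's $L^2$ inequality under $g\mu$,

$$\sum_m\mu(w_{m-1}^2\Delta_m)\le4b\sum_{i=0}^{M-1}\mu\big((W_i-W_{i-1})a_i\big)=4b\,\mu(gW_{M-1})\le16b\,\mu(gw^2).$$

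The sum in (9) is thus at most $34b\,\mu(gw^2)$. Since $r\ge8\cdot34\,b\theta$, the induction closes. □

**Lemma 8** (*Lower tail*). Let $g$ be $(\theta,b)$-spread with $\mu(g)=1$, let $t\ge1$ and let $\beta\in(0,1)$. If $\pi$ is uniform on a random box of width $n\ge1400\,b\theta t/\beta^2$, then $\mathbb P[\pi(g)<1-\beta]\le e^{-t}$.

*Proof.* Take $r=\lceil272b\theta\rceil$ and $N=\lceil4t/\beta^2\rceil$, so that $Nr\le n$. The variable $Z=\pi^{(r)}(g)\ge0$ has mean 1. By (8) and Lemma 7 with $w=1$, it has $\mathbb EZ^2\le2$. Hence $\mathbb Ee^{-sZ}\le e^{-s+s^2}$ for $s\ge0$. Lemma 6 gives $\mathbb Ee^{-Ns\pi(g)}\le e^{N(-s+s^2)}$. With $s=\beta/2$, Markov's inequality bounds the probability by $e^{-N\beta^2/4}\le e^{-t}$. □

**Lemma 9** (*Decomposition, after Kupavskii & Zakharov*). Every $\ell:Y\to[0,1]$ can be written as

$$\ell=\ell^*+\sum_i\omega_i\,\mathbf 1[y_{A_i}=v_i]\,g_i ,$$

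with at most $(V+1)^c$ terms in the sum. Here $\ell^*\ge0$, $\mu(\ell^*)\le\theta^{-(c+1)}$, $\omega_i>0$ and $|A_i|\le c$. Each $g_i$ is a $(\theta,c+1)$-spread function of the coordinates outside $A_i$, with mean 1.

*Proof.* While the current function $\ell$ has mean above $\theta^{-(c+1)}$, choose $(A,v)$ maximizing $\theta^{-|A|}\mathbb E[\ell\mid y_A=v]$, and put $\omega:=\mathbb E[\ell\mid y_A=v]$. Comparison with $A=\emptyset$ gives $1\ge\omega>\theta^{|A|-c-1}$. So $|A|\le c$, and $g:=\ell(v,\cdot)/\omega\le\theta^{c+1}$. Maximality gives $\mathbb E[g\mid y_J]\le\theta^{|J|}$, so $g$ is spread.

Record this term and set $\ell$ to zero on $\{y_A=v\}$. No pair is chosen twice, and there are at most $(V+1)^c$ pairs with $|A|\le c$. □

### B.3 Transfer of Bounded Losses

*Proof of Theorem 2.* Apply Lemma 9 before drawing the split. There are at most $(M+1)^c$ training strata, and $(V+1)(M+1)\le V^2$ because $V\ge2M\ge4$. By Lemma 8, with probability at least $1-V^{2c}e^{-t}$ we have $\pi_T(g_i)\ge1-\beta$ for all $i$ and all $|T|\le c$. Work on this event.

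For every stratum, training or test, define

$$P(T):=\sum_i\omega_i\,\pi_T[y_{A_i}=v_i].$$

This function has three properties.

(i) If $|T|\le c$, then $\pi_T(\ell)\ge(1-\beta)P(T)$, since $\pi_T$ is a product measure.

(ii) $\sum_T\mu(S_T)P(T)=\mu(\ell)-\mu(\ell^*)$, since $\sum_T\mu(S_T)\pi_T=\mu$.

(iii) If $|T|>c$, then $P(T)\le\sum_{T'\subset T,\,|T'|=c}P(T')$. Indeed, the $i$-th term of $P(T)$ is nonnegative and depends on $T$ only through $T\cap A_i$. Since $|A_i|\le c$, some such $T'$ has $T'\cap A_i=T\cap A_i$.

Let $\varepsilon:=\max_{|T|\le c}\pi_T(\ell)$. By (i), $P(T)\le\varepsilon/(1-\beta)$ on training strata. By (iii), $P(T)\le\binom{|T|}c\varepsilon/(1-\beta)$ on test strata. Using (i) and (ii),

$$\begin{aligned}u\,\mathbb E_U\ell&=\mu(\ell)-\sum_{|T|\le c}\mu(S_T)\pi_T(\ell)\\&\le\mu(\ell^*)+\sum_{|T|>c}\mu(S_T)P(T)+\beta\sum_{|T|\le c}\mu(S_T)P(T)\\&\le\theta^{-(c+1)}+\frac{uK_c+\beta}{1-\beta}\,\varepsilon.\qquad\square\end{aligned}$$

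### B.4 A Comparator Chosen Before the Split

Subtracting an additive map changes neither the defects nor the gap, so assume $\|\varphi\|\le B$ with $B>0$. Let $h\in\mathcal A$ minimize $\mu\|\varphi-h\|$, and put

$$\rho:=\varphi-h,\qquad\eta:=\mu\|\rho\|\le B.$$

These objects do not depend on the split.

**Lemma 10** (*Near-optimality on a random box*). Let $\beta\in(0,1]$ and $t\ge1$, and let $\pi$ be uniform on a random box of width $n\ge27(105/\beta)^4t$. With probability at least $1-(V+1)e^{-t}$,

$$\pi\|\rho\|\le(1+\beta)\inf_{h'\in\mathcal A}\pi\|\varphi-h'\|.$$

*Proof.* The first-order optimality condition for $h$ provides a map $\psi$ on $Y$ with $\|\psi\|\le1$ and $\langle\psi,\rho\rangle=\|\rho\|$ pointwise, and with $\mu\langle\psi,f\rangle=0$ for all $f\in\mathcal A$. Thus $\psi^J=0$ for $|J|\le1$. Put $\xi:=\beta/105$.

**Step 1: $\psi$ stays nearly orthogonal to $\mathcal A$.** Consider the $V+1$ functions

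$$R_{m,v}(\pi):=\big\|\pi\big(\psi(y[m\to v])\big)\big\|^2,\qquad R_0(\pi):=\sup_{f\in\mathcal A}\pi\big(2\langle\psi,f\rangle-\|f\|^2\big).$$

The last is the squared norm of the $L^2(\pi)$-projection of $\psi$ onto $\mathcal A$. All are convex in $\pi$ and take values in $[0,1]$.

The map $y\mapsto\psi(y[m\to v])$ has mean zero, so (8) gives $\mathbb ER_{m,v}(\pi^{(r)})\le1/r$. For $R_0$, sum (7) over $|I|\le1$. The coefficient of $\mu\|\psi^J\|^2$ is the probability that at most one element of $J$ survives when each $m$ is deleted independently with probability $\tau_m$. For $|J|\ge2$ this requires deleting one of two given elements. Hence $\mathbb ER_0(\pi^{(r)})\le2/r$.

Take $r=\lceil8/\xi^2\rceil$ and $N=\lceil2t/\xi^2\rceil$, so that $Nr\le n$. For each of these functions $R$, Lemma 6, convexity and the bound $e^x\le1+2x$ on $[0,1]$ give

$$\mathbb Ee^{NR(\pi)}\le\big(\mathbb Ee^{R(\pi^{(r)})}\big)^N\le e^{4N/r}.$$

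So $\mathbb P[R(\pi)>\xi^2]\le e^{-N\xi^2/2}\le e^{-t}$. Assume from now on that all $V+1$ values are at most $\xi^2$.

**Step 2: an $L^1$ estimate.** All expectations in this step are under $\pi$. Put $\psi_0:=\pi(\psi)$ and $\psi_m:=\mathbb E_\pi[\psi\mid y_m]-\psi_0$. By Step 1,
$$\|\psi_0\|\le\xi,\qquad\|\psi_m\|\le2\xi,\qquad\sum_{m\ge1}\pi\|\psi_m\|^2\le\xi^2.$$
Write $f\in\mathcal A$ as $f_0+\sum_{m\ge1}f_m(y_m)$ with $f_0$ constant and $\pi(f_m)=0$. Then

$$\pi\langle\psi,f\rangle=\langle\psi_0,f_0\rangle+\sum_{m\ge1}\pi\langle\psi_m,f_m\rangle .$$

In what follows all indices are at least 1. The event $\{\sum_{l\ne m}\|\psi_l\|^2\le2\xi^2\}$ has probability at least $1/2$ and is independent of $y_m$. It is contained in $\Omega:=\{\sum_l\|\psi_l\|^2\le6\xi^2\}$. By Cauchy–Schwarz,

$$\sum_m\pi\big(\|\psi_m\|\|f_m\|\big)\le2\,\pi\Big(\mathbf 1_\Omega\sum_m\|\psi_m\|\|f_m\|\Big)\le2\sqrt6\,\xi\ \pi\Big[\Big(\sum_m\|f_m\|^2\Big)^{1/2}\Big].$$

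For independent uniform signs $s_m$ and fixed vectors $x_m$, expanding gives $\mathbb E\|\sum s_mx_m\|^4\le3(\sum\|x_m\|^2)^2$. Hölder's inequality then gives Khintchine's bound $(\sum\|x_m\|^2)^{1/2}\le\sqrt3\,\mathbb E\|\sum s_mx_m\|$. The $f_m$ are independent and centered, so symmetrization gives
$$\mathbb E_s\,\pi\Big\|\sum s_mf_m\Big\|\le2\,\pi\Big\|\sum f_m\Big\|\le4\,\pi\|f\|.$$
Finally $\|f_0\|\le\pi\|f\|$. Together these yield

$$|\pi\langle\psi,f\rangle|\le(1+8\sqrt{18})\,\xi\,\pi\|f\|\le\tfrac\beta3\,\pi\|f\|.$$

**Step 3: conclusion.** For every $f\in\mathcal A$,

$$\pi\|\rho-f\|\ge\pi\langle\psi,\rho-f\rangle\ge\pi\|\rho\|-\tfrac\beta3\big(\pi\|\rho\|+\pi\|\rho-f\|\big).$$

Rearrange, and use $(1+\beta/3)/(1-\beta/3)\le1+\beta$. □

The next lemma lets us treat $\rho$ as bounded at a level that does not depend on $M$. Its proof is a stopping argument of Hoffmann-Jørgensen type.

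**Lemma 11** (*Truncation*). For $\beta\in(0,1]$, $\ \mu\big[(\|\rho\|-12B/\beta)_+\big]\le\beta\eta$.

*Proof.* Write $h=\sum_m\alpha_m$. Fix $m$ and choose $v'$ with $\mathbb E[\|\rho\|\mid y_m=v']\le\eta$. Replacing $\alpha_m(v)$ by $\alpha_m(v')$ affects only the slice $y_m=v$, where the mean error becomes at most $\eta+2B$. By optimality of $h$, $\mathbb E[\|\rho\|\mid y_m=v]\le3B$ for every $v$. Hence $\|\mathbb E[h\mid y_m]\|\le4B$. Also $\|\mu(h)\|\le2B$.

Since $h$ is additive, the martingale $Z_i:=\mathbb E[h\mid y_{\le i}]$ has increments $\mathbb E[h\mid y_i]-\mu(h)$, of norm at most $6B$. Moreover $h-Z_i=\mathbb E[h\mid y_{>i}]-\mu(h)$. By Jensen's inequality, for every $J$,

$$\mu\big[(\|\mathbb E[h\mid y_J]\|-B)_+\big]\le\mu\big[(\|h\|-B)_+\big]\le\eta.\tag{11}$$

Let $\sigma$ be the first $i$ with $\|Z_i\|>B+B/\beta$, and note that $\sigma\geq1$. Doob's maximal inequality for the submartingale $(\|Z_i\|-B)_+$ gives $\mu[\sigma\le M]\le\beta\eta/B\le\beta$.

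If there is no such $i$, then $\|h\|\le B+B/\beta$. On $\{\sigma=i\}$ we have $\|Z_i\|\le7B+B/\beta$, so

$$(\|h\|-10B-B/\beta)_+\le(\|\mathbb E[h\mid y_{>i}]\|-B)_+ .$$

The right side is independent of $\{\sigma=i\}$ and has mean at most $\eta$ by (11). Summing over $i$ shows that the left side has mean at most $\beta\eta$. The claim follows from $\|\rho\|\le\|h\|+B$. □

*Proof of Theorem 1.* If $\lambda>1$, then (4) follows from $\varepsilon_{\rm test}\le B$. Assume $\lambda\le1$, and put $\beta:=\gamma u/10$ and $L:=12B/\beta$. For large enough $C$, the conditions on $n$ in Theorem 2 and Lemma 10 hold.

For each $\varphi\in\mathcal F$, apply Theorem 2 to $\ell:=\min(\|\rho\|/L,1)$, and apply Lemma 10 to each training stratum. The total failure probability is at most $2V^{2c}|\mathcal F|e^{-t}=\delta$. Outside the failure event,

$$\varepsilon':=\max_{|T|\le c}\pi_T\|\rho\|\le(1+\beta)\,\varepsilon_{\rm train}(\varphi).\tag{12}$$

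Let $X:=\mathbb E_U\|\rho\|\ge\varepsilon_{\rm test}(\varphi)$. We have $\eta\le uX+\varepsilon'$, so Lemma 11 gives

$$X\le L\,\mathbb E_U\ell+\beta\eta/u\le L\,\mathbb E_U\ell+\beta X+\beta\varepsilon'/u.$$

Since $L\,\pi_T(\ell)\le\varepsilon'$ on training strata, Theorem 2 and (12) give

$$X\le\frac{(1+\beta)(K_c+2\beta/u)}{(1-\beta)^2}\,\varepsilon_{\rm train}(\varphi)+\frac{14B}{\beta u}\Big(\frac{1400(c+1)t}{\beta^2n}\Big)^{c+1}.$$

As $K_c\ge2$, the first coefficient is at most $K_c\big(\frac{1+\gamma/10}{1-\gamma/10}\big)^2\le(1+\gamma)K_c$. As $14/(\beta u)\le(12/(\gamma u))^{c+1}$, the last term is at most $B\lambda^{c+1}$ for large enough $C$. This proves (4). For $c=1$, substituting this bound on $X$ and (12) into (2) proves (5). □

### B.5 Lower Bounds

Suppose attributes 1 and 2 take the values $\pm1$, both easy, and let $G\ge0$ depend only on the other attributes. The sign $y_1y_2$ is orthogonal to $\mathcal A$ on every stratum. Hence $\mathbb E_U|y_1y_2G-h|\ge\mathbb E_U[G-y_1y_2h]=\mathbb E_UG$ for all $h\in\mathcal A$, with equality at $h=0$. That is,

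$$\varepsilon_{\rm test}(y_1y_2G)=\mathbb E_UG.\tag{13}$$

*Proof of Theorem 3.* For each $m\ge3$, fix a set $Y'_m\subseteq Y_m$ of $D$ values. For $i\in\{c,c+1\}$, let $\mathcal F_i$ consist of the maps $y_1y_2G$ with

$$G(y)=\sum_{A\subseteq\{3,\dots,M\},\,|A|=i}\ \prod_{m\in A}\mathbf 1[y_m\in I_m],$$

where each $I_m$ ranges over the subsets of $Y'_m$. These classes have the stated size and bound.

Given the split, select $I_m=Y'_m\cap H_m$. Its size is hypergeometric with mean $D/2$ and variance at most $D/4$. So with probability tending to one, $|I_m|/n=(1+o(1))\alpha$ for all $m\geq 3$. Then

$$\pi_T(G)=\sum_{A\subseteq T,\,|A|=i}\ \prod_{m\in A}\frac{|I_m|}n=(1+o(1))\binom{|T|}i\alpha^i .$$

Taking $h=0$ gives the claims about $\varepsilon_{\rm train}$, and (13) gives those about $\varepsilon_{\rm test}$. □

*Proof of Proposition 4.* Take $\varphi(y)=y_1y_2(2j(y)-1)$. For fixed $y_1,y_2$ this is additive in the other attributes, and $\Lambda$ never changes $y_1$ or $y_2$. So the gap is zero. As $2j-1>0$ on $U$, the argument for (13) gives $\varepsilon_{\rm test}=2\bar\jmath-1$. On the training set $|\varphi|=1$, so $\varepsilon_{\rm train}\le1$, and (1) forces equality. □

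### B.6 Transfer from the Imagination Loss

*Proof of Theorem 5.* **Upper bound.** Let $\mathcal L_0$ and $\mathcal L_1$ be the losses conditional on heads and tails, so that $\mathcal L_0+\mathcal L_1=2\mathcal L$. With $x\sim\pi_\emptyset$, define

$$\hat h(y):=\mathbb E\varphi(x)+\sum_m\big(\mathbb E\varphi(x[m\to y_m])-\mathbb E\varphi(x)\big),\qquad f:=\varphi-\hat h.$$

The map $\hat h$ is additive, so $\mathsf{sq}f=\mathsf{sq}\,\varphi$ and $\varphi-\hat h=(\varphi-\Lambda\varphi)+\Lambda f$ on $U$. It suffices to bound $\mathbb E_U\|\Lambda f\|$.

By construction, $\mathbb Ef(x[m\to v])=0$ for all $m$ and $v$. Hence the Hoeffding decomposition of $f$ under $\pi_\emptyset$ has no components of order 0 or 1. For a fixed pair $\{p,q\}$, the mean squared defect on heads equals $4\sum_{J\supseteq\{p,q\}}\pi_\emptyset\|f^{\pi_\emptyset,J}\|^2$. Summing over pairs,

$$\mathbb E\|f(x)\|^2\le\tfrac14\tbinom M2\mathcal L_0.\tag{14}$$

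For $v\in H_p$, put $f_{p,v}(x):=f(x[p\to v])-\mathbb E_{x_p}f(x)$. This function has mean zero and does not depend on $x_p$. The difference $f_{p,v}(x[q\to v'])-f_{p,v}(x)$ is the average of $\mathsf{sq}f$ over $x_p$. The inequality of Efron & Stein (1981), applied to each output coordinate, and Jensen's inequality give

$$\mathbb E\|f_{p,v}(x)\|^2\le\tfrac12\sum_{q\ne p}\mathbb E\|f_{p,v}(x[q\to v'])-f_{p,v}(x)\|^2\le\tfrac12\sum_{q\ne p}\mathbb E_{x,v'}\|\mathsf{sq}\,\varphi\|^2.\tag{15}$$

Now $\Lambda f(y)=\mathbb E_o[f(o)+\sum_{p\in T(y)}f_{p,y_p}(o)]$. Let $y$ be uniform on $U$. Given $T(y)$, the anchor has law $\pi_\emptyset$, and each hard coordinate $y_p$ is uniform on $H_p$ and independent of the anchor. So (14), (15) and Jensen's inequality give

$$\mathbb E_U\|\Lambda f\|\le\mathbb E\|f(x)\|+\sum_p\mathbb P_U[p\in T(y)]\,\mathbb E_{x,v}\|f_{p,v}(x)\|\le\sqrt{\frac{M(M-1)\mathcal L_0}8}+\bar\jmath\sqrt{\frac{(M-1)\mathcal L_1}2}.$$

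Cauchy–Schwarz yields (6).

**Lower bound.** Label the easy values of each attribute $\pm1$ and put $s:=M^{-1/2}$. Let $z_m(y_m)$ be the complex number $e^{\mathrm i sy_m}$ if $y_m$ is easy, and $\cos s$ if it is hard. Define

$$w(y):=\mathrm{Re}\prod_mz_m(y_m),\qquad\varphi(y):=\big(M+\sqrt M\,j(y)\big)\,w(y).$$

The mean of $z_m$ over easy values is $\cos s$. Thus $\mathbb E_o\varphi(o)=Mw(y)$ and $\mathbb E_o\varphi(o[m\to y_m])=(M+\sqrt M)w(y)$ for $m\in T(y)$. It follows that $\Lambda\varphi=\varphi$.

We have $|z_m|\le1$, and any two values of $z_m$ differ by at most $2s$. Hence $|\mathsf{sq}\,w|\le4/M$. On a training cell, either $j$ is constant and at most 1, or it equals 1 on one edge and 0 on the opposite edge. Accordingly $|\mathsf{sq}(jw)|$ is at most $4/M$ or $2s$. So $|\mathsf{sq}\,\varphi|\le8$ on every training cell.

Consider a test stratum with $|T|=j\le3M/4$, and put $k:=M-j$. On it,
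$$\varphi=(M+j\sqrt M)(\cos s)^jZ,\qquad Z:=\cos\Big(s\sum_{m\notin T}y_m\Big),$$
and $(\cos s)^j\ge1-js^2/2\ge1/2$. Average over the hard coordinates and over the simultaneous sign change of all easy coordinates. This fixes $\varphi$ and turns any additive map into a constant. As $|Z|\le1$, the $L^1$ distance from $Z$ to the constants is at least $\mathrm{Var}(Z)/2$. Moreover

$$\mathrm{Var}(Z)=\tfrac12\big(1+\cos^k2s\big)-\cos^{2k}s=\tfrac12\big(1-e^{-k/M}\big)^2+O(1/M),$$

which is bounded away from zero for $k\ge M/4$ and large $M$. So $\pi_T|\varphi-h|\ge\kappa'(M+j\sqrt M)$ for all $h\in\mathcal A$, with $\kappa'>0$ absolute.

Under $\mu$, $j$ is binomial with success probability $1/2$ and between 2 and $M$ trials. Hence $u\ge1/4$, and Hoeffding's inequality gives $\mathbb P_U[j>3M/4]\le4e^{-M/8}$. Therefore

$$\varepsilon_{\rm test}(\varphi)\ge\kappa'\big(M+\bar\jmath\sqrt M-8M^{3/2}e^{-M/8}\big).$$

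For large $M$, the representation $\varphi/8$ has all the required properties. □
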